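\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Dealer Competition with Log-Concave Client Types:\\ Uniqueness without Symmetry and\\ the Exact Gaussian Existence Region}
\author{Claude}
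\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many identical dealers with quadratic inventory costs quote strictly convex price schedules to a client, whose private signal and inventory are independent with positive log-concave densities. We show that there is at most one pure-strategy Nash equilibrium, without presupposing symmetry or smoothness, and prove existence under weaker conditions than Herdegen, Muhle-Karbe and Stebegg. For Gaussian signals and inventories, we determine exactly when the equilibrium exists. If the Gaussian inventory has mean zero, it always exists for three or more dealers. For two dealers without inventory costs, it then exists if and only if the signal's share in the variance of the client's type reaches a threshold in $(0,0.075)$. The sufficient share proved in earlier work is $1/2$.
\end{abstract}

\section{Introduction}

A dealer who fills an order may be trading with someone who knows more, and is left with a position that is costly to hold. If the client can split her order between several dealers, each of them also faces a pool of counterparties that depends on the quotes of all the others. The dealers' objectives are then not concave, and it is not clear that the market has an equilibrium.

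\citet{BMR00} introduce this game for risk-neutral dealers and bounded client types. They find that equilibria in convex schedules are symmetric and solve an ODE. \citet{BB13} observe that the solution of this ODE can fail to be an equilibrium, and prove that it is one if adverse selection is strong enough; \citet{BMR13} give other sufficient conditions. With finitely many types, equilibria in convex schedules are exceptional \citep{AMS19}.

The closest work to ours is \citet*{HMS}, henceforth HMS.\footnote{Numbered references are to the arXiv version of July 2021.} They allow for inventory costs and for log-concave types on the whole real line. Their main result, Theorem~3.11, gives a unique \emph{symmetric} equilibrium in \emph{smooth} strictly convex schedules under two further assumptions. One bounds adverse selection from above in the tails. The other bounds the sum of adverse selection and inventory costs from below. In the benchmark with Gaussian primitives, a centered client inventory and no dealer inventory costs, adverse selection is measured by the signal's share $\beta\in(0,1)$ in the variance of the client's type. Back and Baruch and HMS prove existence for $\beta\ge1/2$, and numerical results in HMS extend this to $\beta>0.465$ for two dealers.

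We keep the model of HMS, with identical dealers, strictly convex schedules, pure strategies and log-concave primitives, and strengthen their theorem in three ways.

First, log-concavity alone implies that there is at most one Nash equilibrium. Its symmetry and smoothness are conclusions (Theorem~\ref{thm:unique}). The tail assumption is not needed once dealers may limit the quantity they offer, and the resulting market depth has a closed form.

Second, we give a necessary and a sufficient condition for existence (Theorem~\ref{thm:exist}). They are the derivative form and the difference form of a single inequality, and the sufficient one is strictly weaker than the condition of HMS. For many dealers, both reduce to the same explicit inequality for the primitives, apart from the case of equality and a requirement on the tails (Theorem~\ref{thm:many}).

Third, for Gaussian primitives the necessary condition is also sufficient, for every number of dealers and all inventory costs, means and variances (Theorem~\ref{thm:gauss}). In the benchmark above, \emph{three or more dealers have an equilibrium for every $\beta\in(0,1)$}. Two dealers have one if and only if $\beta\ge\beta_*$, where $0<\beta_*<0.075$ (Corollary~\ref{cor:centered}). For non-Gaussian types and a fixed number of dealers, we do not close the gap between our two conditions.

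As in Back and Baruch and HMS, we decompose a dealer's payoff share by share and verify optimality pointwise. Such arguments, and the associated second-order conditions, are also used for pay-as-bid auctions \citep{Holmberg09,AHP13}. Our proofs add three ingredients. We use the ratio of the oligopolistic to the monopolistic markup as the unknown; it lies in $(0,1)$ and is the factor by which the condition of HMS can be relaxed. To exclude asymmetric equilibria, we compare the values of two dealers' marginal shares, which needs no smoothness. Finally, we pass from local to global optimality in the Gaussian case by means of two complementary inequalities for the Mills ratio.

Section~\ref{s:client} describes the client's response to given quotes. Section~\ref{s:dealers} states the results on the dealers' game, for log-concave types in Section~\ref{ss:general} and for Gaussian types in Section~\ref{ss:gauss}. The proofs follow in the appendices.

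\section{The Client's Problem}\label{s:client}

There are $K\ge2$ dealers and one client. A risky asset pays $V=S+\epsilon$. The client observes the signal $S$ and her initial position $M$. The variables $S$, $M$ and $\epsilon$ are independent, and $E[\epsilon]=0$. The following holds throughout.

\begin{assumption}\label{ass:type}
$S$ and $M$ have positive log-concave densities on $\RR$.
\end{assumption}

Dealer $k$ charges $P_k(n)$ for $n$ shares. The client maximizes her expected profit less $\gamma_c/2$ times her squared final position, where $\gamma_c>0$. Given the value $y$ of her \emph{type} $Y:=S-\gamma_cM$, she therefore maximizes
\begin{equation}\label{eq:client}
y\sum_{k=1}^K n_k-\sum_{k=1}^KP_k(n_k)-\frac{\gamma_c}{2}\Big(\sum_{k=1}^Kn_k\Big)^2 .
\end{equation}
Let $f$, $F$ and $\ol F=1-F$ be the density, distribution function and survival function of $Y$, and set
\begin{gather*}
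g(y):=E[V\,|\,Y=y],\qquad h_+:=\ol F/f,\qquad h_-:=F/f,\\
e_+(y):=E[V\,|\,Y>y],\qquad e_-(y):=E[V\,|\,Y<y].
\end{gather*}
We use Assumption~\ref{ass:type} only through the following facts (HMS, Propositions~3.1, D.1 and D.2). The density $f$ is positive, $C^1$ and decays at least exponentially. The function $h_+$ is nonincreasing and $h_-$ is nondecreasing. The function $g$ is $C^1$ with $0<g'<1$.

\begin{definition}
A price schedule $P:\RR\to(-\infty,\infty]$ is \emph{admissible} if $P(0)=0$ and $P$ is lower semicontinuous, convex, strictly convex where it is finite, and has a subgradient at $0$. It is \emph{regular} if, in addition, it is finite on $\RR$ and $C^2$ on $\RR\setminus\{0\}$.
\end{definition}

The regular schedules are exactly the strategies of HMS, who derive strict convexity from uniqueness of the client's response (their Lemma~2.5). Admissible schedules may also have kinks and quantity limits.

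The \emph{supply function} $Q(\zeta)$ of an admissible schedule is the maximizer of $n\mapsto\zeta n-P(n)$, with the value $\pm\infty$ if the supremum is only approached as $n\to\pm\infty$. It is a continuous nondecreasing map $\RR\to[-\infty,\infty]$ that has a zero, and every such map comes from exactly one admissible schedule. For $n\ge0$, the marginal price $P'(n+)$ is
\[
z(n):=\inf\{\zeta:Q(\zeta)>n\}.
\]
With $N:=\sup Q$, the function $z$ is finite, strictly increasing and right-continuous on $[0,N)$, and equals $\infty$ on $[N,\infty)$. Admissible schedules $P_1,\dots,P_K$ are \emph{compatible} if their supply functions are all finite at some common price. For regular schedules, this is the notion of HMS by their Theorem~2.8.

\begin{lemma}\label{lem:client}
Let $P_1,\dots,P_K$ be admissible and compatible.
\begin{enumerate}
\item For each $y$, there is a unique $p(y)$ with $p(y)+\gamma_c\sum_kQ_k(p(y))=y$. The unique maximizer of \eqref{eq:client} is $n_k(y)=Q_k(p(y))$. The functions $p$ and $\gamma_cn_k$ are nondecreasing and $1$-Lipschitz.
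\item Set $R_k(\zeta):=\zeta+\gamma_c\sum_{j\ne k}Q_j(\zeta)\in[-\infty,\infty]$. For $0\le n<N_k$,
\[
n_k(y)>n\iff p(y)>z_k(n)\iff y>\gamma_cn+R_k(z_k(n)).
\]
\end{enumerate}
\end{lemma}

\section{The Dealers' Problem}\label{s:dealers}

The dealers have inventory costs $\gamma_d\ge0$, and we write $\rho:=\gamma_d/\gamma_c$. The payoff of dealer $k$ is
\begin{equation}\label{eq:payoff}
J_k:=\int_\RR\Big(P_k(n_k(y))-g(y)n_k(y)-\frac{\gamma_d}{2}n_k(y)^2\Big)f(y)\dd y .
\end{equation}
A \emph{Nash equilibrium} is a compatible profile of admissible schedules at which no dealer gains by switching to another admissible schedule compatible with those of the others. In the \emph{regular game}, which is the one studied by HMS, both the profile and the deviations must be regular.

\subsection{Log-Concave Case}\label{ss:general}

We first construct the candidate equilibrium. A monopolist charges a buyer of type $y$ the markup $h_+(y)$ over marginal cost (HMS, Lemma~3.4). Under competition, a fraction $\theta_+(y)$ of this markup remains, and likewise a fraction $\theta_-(y)$ of the markdown $h_-(y)$ for sellers. To describe these fractions, define the increasing convex function
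\[
\psi(\theta):=1-(K+\rho)\frac{1-\theta}{K-\theta},\qquad\theta\in[0,1].
\]

\begin{lemma}\label{lem:ODE}
For each sign, there is a unique $C^1$ function $\theta_\pm:\RR\to[0,1]$ with
\begin{equation}\label{eq:ODE}
\pm(h_\pm\theta_\pm)'=\psi(\theta_\pm)-g'.
\end{equation}
It takes values in $(0,1)$ and satisfies
\begin{equation}\label{eq:bounds}
0<e_\pm'\le\theta_\pm\le\min\Big\{e_\pm'+\frac{1+\rho}{K},\ \psi^{-1}(\sup g')\Big\}.
\end{equation}
\end{lemma}

The candidate trade per dealer and the corresponding marginal price are
\[
n_*:=\max(q_+,0)+\min(q_-,0),\qquad p_*:=\id-K\gamma_cn_*,\qquad\text{where }q_\pm:=\frac{\id-g\mp h_\pm\theta_\pm}{K\gamma_c+\gamma_d}.
\]

\begin{lemma}\label{lem:candidate}
\begin{enumerate}
\item There are $-\infty\le a_-<E[V]<a_+\le\infty$ such that $T_+:=\{q_+\ge0\}=[a_+,\infty)$ and $T_-:=\{q_-\le0\}=(-\infty,a_-]$. (These sets are empty if $a_\pm$ is infinite.)
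\item There is a unique admissible schedule $P_*$ whose supply function satisfies $Q_*\circ p_*=n_*$. Its depths $N_\pm:=\sup(\pm Q_*)$ are
\begin{equation}\label{eq:depth}
N_\pm=\frac{1}{K\gamma_c+\gamma_d}\lim_{y\to\pm\infty}\big(\pm(y-g(y))-h_\pm(y)\big)^+ .
\end{equation}
\item $P_*$ is $C^2$ on $(-N_-,N_+)\setminus\{0\}$, with $P_*''\circ n_*=(K-1)\gamma_c\theta_\pm/(1-\theta_\pm)$ in the interior of $T_\pm$. It is regular if and only if $y-g(y)\to\pm\infty$ as $y\to\pm\infty$.
\end{enumerate}
\end{lemma}

The numbers $a_-$ and $a_+$ are the best bid and ask prices. Our first main result says that there is no other candidate, symmetric or not.

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass:type}, every Nash equilibrium, and every Nash equilibrium of the regular game, equals $(P_*,\dots,P_*)$.
\end{theorem}

We turn to existence. Suppose that all other dealers quote $P_*$ and one dealer offers his $n$-th share at the price $p_*(u)$. By Lemma~\ref{lem:client}(b), the marginal type for this share is $u+\gamma_c(n-n_*(u))$. The marginal types of offers that make a positive profit form the set
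\[
W_\pm(u):=\big\{y=u+\gamma_c(n-n_*(u)):\ \pm n>0,\ \pm\big(p_*(u)-\gamma_dn-e_\pm(y)\big)>0\big\}.
\]

\begin{theorem}\label{thm:exist}
Let Assumption~\ref{ass:type} hold.
\begin{enumerate}
\item If the game or the regular game has a Nash equilibrium, then, for both signs,
\begin{equation}\label{eq:N}
\theta_\pm(u)\,|h_\pm'(u)|\le g'(u)+\rho,\qquad u\in T_\pm. \tag{N}
\end{equation}
\item Suppose that, for both signs,
\begin{equation}\label{eq:S}
\theta_\pm(u)\,|h_\pm(y)-h_\pm(u)|\le|g(y)-g(u)|+\rho|y-u|,\qquad u\in T_\pm,\ y\in W_\pm(u). \tag{S}
\end{equation}
Then $(P_*,\dots,P_*)$ is the unique Nash equilibrium. If $P_*$ is regular, it is also the unique Nash equilibrium of the regular game.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem~3.11 of HMS. Their Assumption~3.7 is $\limsup_{y\to\pm\infty}g'(y)<1$. It makes $P_*$ regular, and the formula in Lemma~\ref{lem:candidate}(c) is then their ODE~(3.8). Their Assumption~3.10 reads\footnote{Their display (3.10) has $(\ol F/f)'$ in place of $-(\ol F/f)'$. The latter is what their proof uses.}
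\begin{equation}\label{eq:HMS}
|h_\pm'|\le g'+\rho\quad\text{on }T_\pm .
\end{equation}
As $W_\pm(u)\subset T_\pm$ for $u\in T_\pm$ and $\theta_\pm<1$, integrating \eqref{eq:HMS} gives \eqref{eq:S}. The factor $\theta_\pm$ matters most when adverse selection is weak. For $\rho=0$, \eqref{eq:bounds} gives $\theta_\pm\le\frac{K}{K-1}\sup g'$, so both sides of \eqref{eq:S} become small together, whereas only the right side of \eqref{eq:HMS} does.
\end{remark}

\begin{example}
Let $S$ have density $\frac\lambda2e^{-\lambda|s|}$ and let $\gamma_cM$ be centered normal with variance $\sigma^2$. As $y\to\pm\infty$, we have $y-g(y)=-\sigma^2f'(y)/f(y)\to\pm\sigma^2\lambda$ and $h_\pm(y)\to1/\lambda$. Hence
\[
N_\pm=\frac{(\sigma^2\lambda-1/\lambda)^+}{K\gamma_c+\gamma_d}<\infty,
\]
and the regular game has no equilibrium. Since $f$ is symmetric and unimodal, $|h_\pm'|\le1$ on $T_\pm$. For $\gamma_d\ge\gamma_c$, there is thus a unique equilibrium in admissible schedules, and it has finite depth. If $\sigma\lambda\le1$, then \eqref{eq:S} is vacuous and the unique equilibrium has no trade, for any $\gamma_d$. This is a market breakdown of the kind studied by \citet{MN08}.
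\end{example}

As $K$ grows, $\theta_\pm$ tends to the slope of the tail expectation $e_\pm$, which is the price in the competitive order book of \citet{Glosten94}. Moreover, $W_\pm(u)$ shrinks to the point $u$. This yields a criterion that involves no ODE.

\begin{theorem}\label{thm:many}
Let Assumption~\ref{ass:type} hold, fix $\gamma_c$ and $\gamma_d$, and set $T_\pm^\infty:=\{y:\pm(y-e_\pm(y))\ge0\}$.
\begin{enumerate}
\item If, for one of the signs, $e_\pm'|h_\pm'|>g'+\rho$ at some point of $T_\pm^\infty$, then for all sufficiently large $K$ there is no Nash equilibrium.
\item If, for both signs, $e_\pm'|h_\pm'|<g'+\rho$ on $T_\pm^\infty$ and $|h_\pm'|\le g'+\rho$ in a neighbourhood of $\pm\infty$, then for all sufficiently large $K$ there is exactly one Nash equilibrium.
\end{enumerate}
\end{theorem}

\subsection{Gaussian Case}\label{ss:gauss}

Now let $S$ and $M$ be normal with variances $\sigma_S^2,\sigma_M^2>0$, as in \citet{Glosten89}, and set
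\[
\beta:=\frac{\sigma_S^2}{\sigma_S^2+\gamma_c^2\sigma_M^2}\in(0,1),\qquad\delta:=\frac{\gamma_cE[M]}{\sqrt{\sigma_S^2+\gamma_c^2\sigma_M^2}}.
\]
Then $g'=\beta$, so $P_*$ is regular. Write $\varphi$ and $\ol\Phi$ for the standard normal density and survival function, and $H:=\ol\Phi/\varphi$ for the Mills ratio. Let $\Theta:\RR\to(0,1)$ be the solution of $(H\Theta)'=\psi(\Theta)-\beta$ from Lemma~\ref{lem:ODE}.

\begin{theorem}\label{thm:gauss}
Let $S$ and $M$ be normal, $K\ge2$ and $\gamma_d\ge0$. The equation $\Theta(\xi)(1-\xi H(\xi))=\beta+\rho$ has a unique solution $\xi\in\RR$. With
\[
\delta_*=\delta_*(K,\beta,\rho):=H(\xi)\Theta(\xi)-(1-\beta)\xi,
\]
the following are equivalent:
\begin{enumerate}
\item there is a Nash equilibrium;
\item there is a Nash equilibrium of the regular game;
\item \eqref{eq:N} holds at the two points $u=a_\pm$;
\item $|\delta|\le\delta_*$.
\end{enumerate}
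In this case, $(P_*,\dots,P_*)$ is the only Nash equilibrium of either game.
\end{theorem}

For any number of dealers, a sufficiently large mean inventory therefore rules out an equilibrium. For centered inventories, an equilibrium can fail to exist only in a duopoly.

\begin{corollary}\label{cor:centered}
Let $S$ and $M$ be normal with $E[M]=0$.
\begin{enumerate}
\item If $K\ge3$, there is a unique Nash equilibrium for all $\beta\in(0,1)$ and $\gamma_d\ge0$.
\item If $K=2$, there is a unique Nash equilibrium whenever $\beta\ge0.075$ or $\gamma_d/\gamma_c\ge\beta/7$.
\item If $K=2$ and $\gamma_d=0$, there is $\beta_*\in(0,0.075)$ such that a Nash equilibrium exists if and only if $\beta\ge\beta_*$.
\end{enumerate}
The same statements hold for the regular game.
\end{corollary}

\appendix

\section{Proofs for Section~\ref{s:client}}

\begin{proof}[Proof of Lemma~\ref{lem:client}]
(a) The prices at which all $Q_k$ are finite form a nonempty open interval $I$. At a finite endpoint of $I$, some $Q_k$ diverges. Hence $\id+\gamma_c\sum_kQ_k$ is an increasing homeomorphism from $I$ onto $\RR$; let $p$ be its inverse. The functions $p$ and $\gamma_cn_k$ are nondecreasing and add up to the identity, so they are $1$-Lipschitz. Moreover, $y-\gamma_c\sum_jn_j(y)=p(y)$ is a subgradient of each $P_k$ at $n_k(y)$. This is the first-order condition for the strictly concave problem~\eqref{eq:client}.

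(b) The price $z_k(n)$ is the largest $\zeta$ with $Q_k(\zeta)=n$, which gives the first equivalence. If $z_k(n)\in I$, the second follows by applying $p^{-1}$. If $z_k(n)\le\inf I$, then $Q_j(z_k(n))=-\infty$ for some $j\ne k$, and both inequalities hold for all $y$. If $z_k(n)\ge\sup I$, then similarly neither holds for any $y$.
\end{proof}

\section{Proofs for Section~\ref{s:dealers}}

Replacing $n$ by $\gamma_cn$ and $P$ by $\gamma_cP(\cdot/\gamma_c)$ leaves marginal prices unchanged and multiplies all payoffs by $\gamma_c$. We therefore assume that $\gamma_c=1$ and $\gamma_d=\rho$. Changing the signs of $S$, $M$, $\epsilon$, quantities and marginal prices exchanges the bid and the ask side. We call this \emph{reflection}, give all arguments for the ask side, and write $h,e,\theta,q,a,W$ for $h_+,e_+,\theta_+,q_+,a_+,W_+$.

\subsection{Proofs of Lemmas~\ref{lem:ODE} and~\ref{lem:candidate}}

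Note that $\psi(0)=-\rho/K$, $\psi(1)=1$ and $\psi'\ge(K-1)/K\ge1/2$.

\begin{lemma}\label{lem:comparison}
If $\theta_1,\theta_2:[c,\infty)\to[0,1]$ are $C^1$ and $(h\theta_1)'-\psi(\theta_1)\ge(h\theta_2)'-\psi(\theta_2)$, then $\theta_1\le\theta_2$.
\end{lemma}

\begin{proof}
Suppose that $d:=h(\theta_1-\theta_2)$ is positive at $y_1$. To the right of $y_1$, and as long as $d>0$, we have $d'\ge d/(2h)\ge d/(2h(y_1))$. So $d$ is unbounded, which contradicts $d\le h\le h(y_1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ODE}]
The equation reads $h\theta'=\psi(\theta)-g'-h'\theta$. Its right side is negative at $\theta=0$ and positive at $\theta=1$. The solution with $\theta(j)=1/2$ thus stays in $(0,1)$ on $(-\infty,j]$. As $j\to\infty$, the Arzel\`a--Ascoli theorem yields a $[0,1]$-valued solution on $\RR$. It cannot take the value $0$ or $1$, because its derivative would not vanish there. Lemma~\ref{lem:comparison} gives uniqueness. Applied with the constant $\theta_2=\psi^{-1}(\sup g')$, it also gives $\theta\le\psi^{-1}(\sup g')$.

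Next, $(\ol Fh\theta)'=-\ol F\,(g'+\theta-\psi(\theta))$, where
\[
0\le\theta-\psi(\theta)=\frac{(1-\theta)(\theta+\rho)}{K-\theta}\le\frac{1+\rho}{K}.
\]
Integrate over $[y,\infty)$ and use $\int_y^\infty\ol Fg'=\ol F(y)(e(y)-g(y))$ and $\int_y^\infty\ol F=\int_y^\infty hf\le h(y)\ol F(y)$. This shows
\begin{equation}\label{eq:markup}
e\le g+h\theta\le e+\frac{1+\rho}{K}h .
\end{equation}
As $e'=(e-g)/h>0$, the remaining bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:candidate}]
By \eqref{eq:ODE},
\begin{equation}\label{eq:slopes}
q'=\frac{1-\theta}{K-\theta}\in\Big(0,\frac1K\Big),\qquad1-Kq'=\theta(1-q'),\qquad\psi(\theta)=\theta(1-q')-\rho q'.
\end{equation}
Since $e>E[V]$, \eqref{eq:markup} gives $q(E[V])<0$. With reflection, this proves (a).

Hence $n_*$ is continuous and nondecreasing, and $p_*$ is continuous and strictly increasing. If $p_*$ is bounded above or below, then $n_*$ diverges at the same end. So $n_*\circ p_*^{-1}$ has a unique continuous nondecreasing extension $Q_*:\RR\to[-\infty,\infty]$, which defines $P_*$.

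The increasing functions $(K+\rho)q$ and $\id-g-h$ differ by $(1-\theta)h$, which is bounded near $+\infty$. If $q$ is unbounded above, both tend to $\infty$. Otherwise, $1-\theta$ is integrable near $+\infty$ by \eqref{eq:slopes}, so its lower limit is zero and the two limits again agree. This proves \eqref{eq:depth}. Part (c) follows from $P_*'\circ n_*=p_*$ in the interior of $T_\pm$, together with \eqref{eq:slopes} and \eqref{eq:depth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

Fix a compatible profile and a dealer $k$, and drop the index from $z_k$, $N_k$ and $R_k$. The profit from offering the $n$-th share at the price $\zeta$ is
\[
\eta(n,\zeta):=\int_{n+R(\zeta)}^\infty\big(\zeta-\rho n-g(t)\big)f(t)\dd t,\qquad\eta(n,\infty):=0 .
\]
On $[0,\infty)\times\RR$, this function is continuous and has the continuous partial derivative
\begin{equation}\label{eq:etan}
\partial_n\eta(n,\zeta)=-\big(\zeta-\rho n-g(y)\big)f(y)-\rho\ol F(y),\qquad y=n+R(\zeta),
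\end{equation}
where the first term is zero for $y=\pm\infty$. As $R(\zeta)-\zeta$ is bounded below for large $\zeta$, we also have
\begin{equation}\label{eq:etalimit}
\eta(n,\zeta)\to0\quad\text{as }\zeta\to\infty,\text{ locally uniformly in }n.
\end{equation}

\begin{lemma}\label{lem:shares}
The contribution of $\{n_k>0\}$ to \eqref{eq:payoff} is the absolutely convergent integral $\int_0^\infty\eta(n,z(n))\dd n$.
\end{lemma}

\begin{proof}
On this set, the bracket in \eqref{eq:payoff} equals $\int_0^{n_k(y)}(z(n)-\rho n-g(y))\dd n$, where $z(0)\le z(n)\le p(y)$. Since $p$, $n_k$ and $g$ grow at most linearly, Fubini's theorem applies. Now use Lemma~\ref{lem:client}(b).
\end{proof}

By reflection, the contribution of $\{n_k<0\}$ does not change if dealer $k$ alters his schedule only for $n>0$. None of the deviations in the next proof changes the set on which $Q_k$ is finite, so all of them preserve compatibility. A \emph{relabeling} is a smooth increasing diffeomorphism $\tau$ of $(0,\infty)$ that is the identity outside a compact subset of $(0,N)$. The marginal prices $z\circ\tau$ define an admissible schedule, which is regular if $P_k$ is.

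\begin{lemma}\label{lem:value}
In a Nash equilibrium of either game, $v(n):=\eta(n,z(n))$, $n\ge0$, has the following properties.
\begin{enumerate}
\item $\eta(n,\zeta)\le v(n)$ whenever $Q_k(\zeta)=n$.
\item $v$ is absolutely continuous and nonincreasing with $v(\infty)=0$. Moreover, $v'(n)=\partial_n\eta(n,z(n))$ for a.e.\ $n\in(0,N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $v$ is right-continuous and vanishes on $[N,\infty)$.

(a) In the regular game, we only need to consider $n=0$, since otherwise $\zeta=z(n)$. If $n<N$, take $\epsilon>0$ with $n+\epsilon<N$, and replace $z$ on $[n,\infty)$ by $\zeta+\chi_j\,(z-\zeta)$. Here the $\chi_j$ are smooth, positive and nondecreasing, equal $1$ on $[n+\epsilon,\infty)$, and tend to $0$ on $[n,n+\epsilon)$. If $n=N$, replace $z(x)$ on $[n,n+\epsilon)$ by $\zeta+(x-n)/j$. These deviations are feasible in the respective game. Letting $j\to\infty$ gives $\int_n^{n+\epsilon}\eta(x,\zeta)\dd x\le\int_n^{n+\epsilon}v(x)\dd x$. Divide by $\epsilon$ and let $\epsilon\downarrow0$.

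(b) We may assume $N>0$. For $\chi\in C_c^\infty(0,N)$ and small $|\epsilon|$, deviate to $z\circ(\id+\epsilon\chi)^{-1}$. After a substitution, the payoff on the ask side is
\[
\int_0^\infty\eta\big(n+\epsilon\chi(n),z(n)\big)\big(1+\epsilon\chi'(n)\big)\dd n .
\]
Its derivative at $\epsilon=0$ vanishes, so $v'=\partial_n\eta(\cdot,z(\cdot))$ on $(0,N)$ in the sense of distributions. Being right-continuous, $v$ is therefore locally Lipschitz on $[0,N)$.

To see that $v'\le0$, it suffices by \eqref{eq:etan} to show $z(n)-\rho n\ge g(y)$ whenever $n<N$ and $y=n+R(z(n))$ is finite. Suppose this fails. Then, for small $\epsilon>0$, we have $z(n+\epsilon)-\rho n<g(y)$ and $R(z(n+\epsilon))<\infty$. For $x\ge n$ and $z(n)\le\zeta_1<\zeta_2\le z(n+\epsilon)$, with $y_i=x+R(\zeta_i)\ge y$, it follows that
\[
\eta(x,\zeta_2)-\eta(x,\zeta_1)=(\zeta_2-\zeta_1)\ol F(y_2)-\int_{y_1}^{y_2}\big(\zeta_1-\rho x-g(t)\big)f(t)\dd t>0 .
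\]
Any nontrivial relabeling $\tau\ge\id$ within $(n,n+\epsilon)$ is then profitable, a contradiction.

If $N=\infty$, then $v$ is monotone and integrable, so $v(\infty)=0$. If $N<\infty$, it remains to show $v(N-)=0$. This case does not arise in the regular game, so the dealer may withdraw the shares in $[n,N)$. Thus $\int_n^Nv\ge0$ for all $n<N$, and $v(N-)\ge0$. If $\zeta:=z(N-)$ is finite, then $Q_k(\zeta)=N$ and (a) gives $v(N-)=\eta(N,\zeta)\le0$. If it is infinite, use \eqref{eq:etalimit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix a Nash equilibrium of either game. Let $v_k\ge0$ be the function of Lemma~\ref{lem:value} for dealer $k$.

\emph{Step 1: the type $y_0:=E[V]$ does not trade.} If $n_k(y)>0$, then $p(y)>z_k(0)$ and $R_k(z_k(0))<\infty$ by Lemma~\ref{lem:client}(b). As $g$ is increasing, $v_k(0)\ge0$ then forces $z_k(0)\ge y_0$. So $n_k(y)>0$ implies $p(y)>y_0$. By reflection, $n_k(y)<0$ implies $p(y)<y_0$. Since $p(y_0)+\sum_kn_k(y_0)=y_0$, all $n_k(y_0)$ vanish. From now on we work on $[y_0,\infty)$.

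\emph{Step 2: optimality in terms of types.} Define
\[
m_k:=p-\rho n_k-g,\qquad\pi:=(p-e)\ol F,\qquad U_k:=v_k\circ n_k+\rho n_k\ol F .
\]
Because $n_k(y)+R_k(p(y))=y$, we have $\eta(n_k,p)=\pi-\rho n_k\ol F$ for dealer $k$. So $U_k\ge\pi$ by Lemma~\ref{lem:value}(a).

Call $k$ \emph{active} at $y$ if $n_k(y')>n_k(y)$ for all $y'>y$. This holds in particular if $n_k'(y)>0$. At such a point, $p=z_k(n_k)$ by Lemma~\ref{lem:client}(b), so that $0\le v_k(n_k)=(m_k+g-e)\ol F$. Hence
\begin{equation}\label{eq:active}
U_k=\pi\quad\text{and}\quad m_k>0\qquad\text{wherever $k$ is active.}
\end{equation}
In particular, $n_k$ is constant on every interval on which $U_k>\pi$. Lemma~\ref{lem:value}(b), \eqref{eq:etan} and the substitution $n=n_k(y)$ show that $U_k$ is locally absolutely continuous with
\begin{equation}\label{eq:Uprime}
U_k'=-f\,(m_kn_k'+\rho n_k)\quad\text{a.e.}
\end{equation}
Finally, $U_k(\infty)=\pi(\infty)=0$. Indeed, $p$, $e$ and $n_k$ grow at most linearly, and $v_k(n_k(\infty))=0$. The latter is Lemma~\ref{lem:value}(b) if $n:=n_k(\infty)$ is infinite. Otherwise, Lemma~\ref{lem:client}(b) gives $z_k(n)=\infty$ or $R_k(z_k(n))=\infty$.

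\emph{Step 3: all dealers trade the same amounts.} Fix $j\ne k$ and let $D:=U_k-U_j$. We claim that $D\le0$ wherever $n_j\ge n_k$. Suppose that $n_j(y_1)\ge n_k(y_1)$ and $D(y_1)>0$. Let $[y_1,y_2)$ be the maximal interval starting at $y_1$ on which $D>0$. Then $D(y_2)=0$, also if $y_2=\infty$. On this interval $U_k>\pi$, so $n_k$ is constant and $n_j\ge n_k$. Thus
\[
D'=f\,\big(m_jn_j'+\rho(n_j-n_k)\big)\ge0
\]
there by \eqref{eq:active} and \eqref{eq:Uprime}. This contradicts $D(y_2)=0$ and proves the claim.

Now take a point of the open set $\{n_j>n_k\}$ at which \eqref{eq:Uprime} holds for both dealers and $n_j'>0$. There $U_j=\pi\le U_k$, so by the claim $D$ has the local maximum $0$. Hence $D'=0$, that is, $m_jn_j'+\rho n_j=m_kn_k'+\rho n_k$. With $m_k=m_j+\rho(n_j-n_k)>0$, this becomes
\[
m_k(n_j'-n_k')=\rho(n_j-n_k)(n_j'-1)\le0 .
\]
Where $n_j'=0$, the inequality $n_j'\le n_k'$ is trivial. So the Lipschitz function $(n_j-n_k)^+$ is nonincreasing. It vanishes at $y_0$, and hence everywhere. As $j$ and $k$ were arbitrary, all $n_k$ coincide, and we drop the index.

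\emph{Step 4: identification.} The function $\Delta:=U-\pi$ is nonnegative with $\Delta(\infty)=0$. From \eqref{eq:Uprime}, $\pi'=\ol Fp'-(p-g)f$ and $p=\id-Kn$, we get
\begin{equation}\label{eq:Delta}
\Delta'=f\,\big(m(1-n')-h(1-Kn')\big)\quad\text{a.e.},\qquad\text{where }m=\id-g-(K+\rho)n .
\end{equation}
If $n\equiv0$, then $\Delta'=f\,(\id-g-h)$. The last factor is increasing. It can never be positive, since $\Delta$ would then increase strictly to $0$. So $N_+=0$ by \eqref{eq:depth}, and $n=n_*$.

Otherwise, let $c:=\inf\{y:n(y)>0\}$. Then $\Delta(c)=0$ by \eqref{eq:active}. Suppose that $\{y>c:\Delta(y)>0\}$ has a component $(y_1,y_2)$, where $y_2\le\infty$. On it, $n$ is constant and $\Delta'=f\,(m-h)$, with $m-h$ increasing. So $\Delta'$ can change sign only from negative to positive, and $\Delta\le\max\{\Delta(y_1),\Delta(y_2)\}=0$, a contradiction. Thus $\Delta=0$ on $[c,\infty)$.

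By \eqref{eq:Delta} and $0\le n'\le1/K$, the continuous function $\vartheta:=m/h$ therefore takes values in $[0,1]$ on $[c,\infty)$, and $n'=(1-\vartheta)/(K-\vartheta)$. So $n$ and $\vartheta$ are $C^1$ there, with $(h\vartheta)'=\psi(\vartheta)-g'$. Lemma~\ref{lem:comparison} gives $\vartheta=\theta$. Hence $n=q$ on $[c,\infty)$, and $c=a$.

By reflection, $n_k=n_*$ and $p=p_*$ on all of $\RR$. So $Q_k\circ p_*=n_*$, and $P_k=P_*$ by Lemma~\ref{lem:candidate}(b).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:many}}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let all other dealers quote $P_*$, so that $R(p_*(u))=u-n_*(u)$. Write $z_*$ for the marginal price of $P_*$. For $n>0$, set
\[
\Pi_n(u):=\eta(n,p_*(u))=\ol F(y)\big(p_*(u)-\rho n-e(y)\big),\qquad y:=u+n-n_*(u).
\]
Let $\vartheta$ equal $\theta_\pm$ on $T_\pm$ and $1$ on $(a_-,a_+)$. By \eqref{eq:slopes}, $p_*'=\vartheta(1-n_*')$ away from $a_\pm$. Hence, for $u\ne a_\pm$,
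\[
\Pi_n'(u)=\big(1-n_*'(u)\big)f(y)\,Z,\qquad Z:=\vartheta(u)h(y)+g(y)+\rho n-p_*(u),
\]
and $\Pi_n'$ has the sign of $Z$. For $u\ge a$, we have $p_*=g+\rho n_*+h\theta$, and so
\begin{equation}\label{eq:Z}
Z=\theta(u)\big(h(y)-h(u)\big)+g(y)-g(u)+\rho(y-u).
\end{equation}

(a) Suppose that \eqref{eq:N} fails at $u_0\in T_+$. By continuity, we may take $u_0>a$. By \eqref{eq:Z}, $Z>0$ whenever $y<u$ and both are close to $u_0$. So $\Pi_n'(u)>0$ if $(n,u)$ is close to $(n_*(u_0),u_0)$ and $n_*(u)>n$. The deviation $z_*\circ\tau$ is then profitable for any nontrivial relabeling $\tau\ge\id$ within a small neighbourhood of $n_*(u_0)$. Thus $(P_*,\dots,P_*)$ is not an equilibrium of either game. By Theorem~\ref{thm:unique}, there is no other.

(b) By Theorem~\ref{thm:unique}, Lemma~\ref{lem:shares} and reflection, it is enough to show
\begin{equation}\label{eq:pointwise}
\eta(n,\zeta)\le\eta(n,z_*(n)),\qquad n>0,\ \zeta\in(-\infty,\infty].
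\end{equation}
Fix $n>0$. We claim that $(n-n_*(u))Z\ge0$ whenever $\Pi_n(u)>0$ and $u\ne a_\pm$.

\textbf{Case 1:} $u>a$. Then $y\in W(u)$ and $y-u=n-n_*(u)$. The claim follows from \eqref{eq:Z} and \eqref{eq:S}.

\textbf{Case 2:} $a_-<u<a$. Then $Z=h(u+n)+g(u+n)+\rho n-u$, and this expression decreases in $u$. If $a=\infty$, then $h+g\ge\id$ by \eqref{eq:depth}, so $Z>0$. Let $a<\infty$. Since $e'<1$, the inequality $u-\rho n>e(u+n)$ implies $a-\rho n>e(a+n)$, so $a+n\in W(a)$. Using $a=g(a)+h(a)\theta(a)$, $\theta<1$ and \eqref{eq:S}, we obtain
\[
Z\ge h(a+n)+g(a+n)+\rho n-a\ge\theta(a)\big(h(a+n)-h(a)\big)+g(a+n)-g(a)+\rho n\ge0 .
\]

\textbf{Case 3:} $u<a_-$. Then $p_*(u)<a_-<E[V]<e(y)$, so $\Pi_n(u)<0$ and there is nothing to prove.

By the claim, the positive part $\Pi_n^+$ is nondecreasing on $\{n_*<n\}$ and nonincreasing on $\{n_*>n\}$. If $n<N_+$, it is maximal at the point $u_n$ with $n_*(u_n)=n$. There $p_*(u_n)=z_*(n)$, and $\Pi_n(u_n)\ge0$ by \eqref{eq:markup}. If $n\ge N_+$, then $\Pi_n^+$ is nondecreasing on $\RR$. It tends to $0$ at $+\infty$, because $n_*'\le1/2$ and $\ol F$ decays exponentially. So $\Pi_n^+=0=\eta(n,z_*(n))$.

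In both cases, $\Pi_n^+\le\eta(n,z_*(n))$. This is \eqref{eq:pointwise} for $\zeta$ in the range of $p_*$. For $\zeta\ge\sup p_*$, we have $\eta(n,\zeta)=0$. For $\zeta\le\inf p_*$, we have $\eta(n,\zeta)=\zeta-\rho n-E[V]\le\Pi_n(-\infty)$. So \eqref{eq:pointwise} holds for all $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The function $\id-e$ is strictly increasing and negative at $E[V]$. So $T_+^\infty$ is empty or a half-line $[b,\infty)$. By \eqref{eq:markup}, it contains $T_+$, and each of its interior points lies in $T_+$ for large $K$.

(a) By continuity, the strict inequality holds at an interior point of $T_+^\infty$. As $\theta\ge e'$, \eqref{eq:N} fails at that point for large $K$.

(b) We verify \eqref{eq:S}, and may assume $T_+^\infty=[b,\infty)$. Let $u\in T_+$ and $y\in W(u)$. It suffices to show
\begin{equation}\label{eq:between}
\theta(u)|h'(t)|\le g'(t)+\rho\quad\text{for all $t$ between $u$ and $y$.}
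\end{equation}
By \eqref{eq:slopes}, \eqref{eq:markup} and the definition of $W(u)$,
\begin{equation}\label{eq:window}
y>u-\frac{u-b}{K},\qquad e(y)\le e(u)+\frac{1+\rho}{K}h(b).
\end{equation}
Choose $c\ge b$ with $|h'|\le g'+\rho$ on $[c,\infty)$. If $u\ge2c-b$, then $u,y\ge c$ and \eqref{eq:between} holds. For $u$ in the compact interval $[b,2c-b]$, \eqref{eq:window} and $e'>0$ show that $y-u\to0$ uniformly as $K\to\infty$. Moreover, $\theta\to e'$ uniformly by \eqref{eq:bounds}. Since $g'+\rho-e'|h'|$ has a positive minimum on this interval, \eqref{eq:between} holds for large $K$ by uniform continuity.
\end{proof}

\subsection{Proofs for Section~\ref{ss:gauss}}

We use the functions $I_j$, $r_j$ and $L_\alpha$ from Appendix~\ref{s:mills}. The equation \eqref{eq:ODE} and the conditions \eqref{eq:N} and \eqref{eq:S} are invariant under a common increasing affine change of types and prices, with quantities scaled accordingly. So we may assume that $Y$ is standard normal. Then $h=H$, $\theta=\Theta$ and $g(y)=\beta y+\delta$, and reflection replaces $\delta$ by $-\delta$. Set
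\[
m:=H\Theta,\qquad\Lambda:=\Theta|H'|=\Theta I_1=m\,r_1 .
\]
By \eqref{eq:bounds}, $m'=\psi(\Theta)-\beta\le0$. The best ask price is the unique solution of
\begin{equation}\label{eq:ask}
(1-\beta)a-m(a)=\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
As $m$ is positive and nonincreasing, $\Lambda=mr_1$ is strictly decreasing, with $\Lambda(-\infty)=\infty$ and $\Lambda(\infty)=0$. So $\xi$ exists and is unique. On the ask side, \eqref{eq:N} holds at $a$ if and only if $a\ge\xi$, and it then holds on all of $[a,\infty)$. By \eqref{eq:ask}, $a\ge\xi$ is equivalent to $\delta\ge-\delta_*$. With reflection, this shows that (c) and (d) are equivalent to each other and to \eqref{eq:N}. By Theorem~\ref{thm:exist}, it remains to derive \eqref{eq:S} from $\Lambda\le\beta+\rho$ on $[a,\infty)$.

For $u\ge a$, define
\[
A(u):=\int_0^1I_1\big(u-\tau q(u)\big)\dd\tau,\qquad\text{so that}\qquad-A'(u)=\int_0^1\big(1-\tau q'(u)\big)I_2\big(u-\tau q(u)\big)\dd\tau .
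\]
Every $y\in W(u)$ exceeds $u-q(u)$, and $I_1=-H'$ is decreasing. Hence $|H(y)-H(u)|\le A(u)|y-u|$, and \eqref{eq:S} follows if $\Theta A\le\beta+\rho$ on $[a,\infty)$. Since $\Theta(a)A(a)=\Lambda(a)\le\beta+\rho$, it is enough to show $\Theta'/\Theta\le-A'/A$ at each $u>a$.

\textbf{Case 1:} $H(u)\ge2r_1(u)$. By the ODE, \eqref{eq:slopes} and $\Lambda\le\beta+\rho$,
\begin{align*}
H\Theta'=\Lambda+\psi(\Theta)-\beta&=(1-q')(\Lambda+\Theta-\beta)+q'(\Lambda-\beta-\rho)\\
&\le(1-q')\,\Theta\,(I_1+1).
\end{align*}
Lemma~\ref{lem:mills}(a) gives $\Theta'/\Theta\le(1-q')r_2$ at $u$. As $r_2=I_2/I_1$ is decreasing, we also have $-A'\ge(1-q')r_2A$ at $u$.

\textbf{Case 2:} $H(u)\le2r_1(u)$. From $m'\le0$, we get $\Theta'/\Theta\le-H'/H=r_1$. From $q'\le1/2$ and Lemma~\ref{lem:mills}(b) with $s=q(u)$, we get $-A'\ge r_1A$ at $u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centered}]
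Here $\delta=0$, so $m(a)=(1-\beta)a$ and $a>0$. By Theorem~\ref{thm:gauss}, an equilibrium exists if and only if $\Lambda(a)\le\beta+\rho$. Let $0<\alpha\le(K-1)/K$. We have $(m\ol\Phi^\alpha)'=\ol\Phi^\alpha(\psi(\Theta)-\alpha\Theta-\beta)$ and $\psi(\Theta)\ge\alpha\Theta-\rho/K$. Therefore
\begin{equation}\label{eq:mint}
m(x)=\int_x^\infty\Big(\frac{\ol\Phi(t)}{\ol\Phi(x)}\Big)^\alpha\big(\beta+\alpha\Theta(t)-\psi(\Theta(t))\big)\dd t\le\Big(\beta+\frac\rho K\Big)L_\alpha(x).
\end{equation}
We combine this with Lemma~\ref{lem:numbers} and $r_1(0)=\sqrt{2/\pi}<4/5$.

(a) With $\alpha=2/3$, we get $\Lambda(a)<\Lambda(0)<\frac65\cdot\frac45(\beta+\rho)<\beta+\rho$.

(b) Take $\alpha=1/2$. Then $\Lambda(a)<\Lambda(0)<\frac{16}{15}(\beta+\rho/2)$, which is at most $\beta+\rho$ if $\rho\ge\beta/7$. Now let $\beta\ge0.075$. If $a\le0.1$, then
\[
\Lambda(a)=(1-\beta)\,a\,r_1(a)<0.925\cdot0.1\cdot0.8<\beta .
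\]
If $a>0.1$, then $\Lambda(a)<\Lambda(0.1)\le(\beta+\rho)L_{1/2}(0.1)r_1(0.1)<\beta+\rho$.

(c) Now $\psi(\theta)=\theta/(2-\theta)$, and we indicate the dependence on $\beta$ by a subscript. Let $\beta_1<\beta_2$ and $\kappa:=\beta_1/\beta_2$. Since $\psi(\kappa\theta)\le\kappa\psi(\theta)$, Lemma~\ref{lem:comparison} yields
\[
\kappa\,\Theta_{\beta_2}\le\Theta_{\beta_1}\le\Theta_{\beta_2}.
\]
So $m_\beta(x)$ is jointly continuous and nondecreasing in $\beta$, and $m_\beta(x)/\beta$ is nonincreasing in $\beta$. By \eqref{eq:ask}, $a_\beta$ is continuous and strictly increasing. Hence
\[
\Gamma(\beta):=m_\beta(a_\beta)\,r_1(a_\beta)/\beta
\]
is continuous and strictly decreasing. An equilibrium exists if and only if $\Gamma(\beta)\le1$, and $\Gamma(0.075)<1$ by the proof of (b).

It remains to show $\Gamma(0+)>1$. By \eqref{eq:bounds}, $\Theta\le2\beta$, so $\psi(\Theta)-\Theta/2\le\Theta^2/2\le2\beta^2$. The identity in \eqref{eq:mint} then gives $m_\beta/\beta\ge(1-2\beta)L_{1/2}$. Moreover, $0<a_\beta\le m_\beta(0)/(1-\beta)\to0$ as $\beta\downarrow0$. Thus $\Gamma(0+)\ge L_{1/2}(0)\sqrt{2/\pi}>1$ by Lemma~\ref{lem:numbers}.
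\end{proof}

\section{Auxiliary Results on the Mills Ratio}\label{s:mills}

For $j\ge0$, let $I_j(x):=\int_0^\infty t^je^{-xt-t^2/2}\dd t$. Then $I_0=H$ and $I_j'=-I_{j+1}$. Integration by parts gives $I_1=1-xH$ and $I_2=H-xI_1$. The ratios
\[
r_1:=I_1/I_0,\qquad r_2:=I_2/I_1
\]
are strictly decreasing by the Cauchy--Schwarz inequality, and $r_1(x)=1/H(x)-x>\max(0,-x)$.

\begin{lemma}\label{lem:mills}
Let $u\in\RR$.
\begin{enumerate}
\item If $H(u)\ge2r_1(u)$, then $H(u)r_2(u)\ge I_1(u)+1$.
\item If $H(u)\le2r_1(u)$, then, for all $s>0$,
\[
\int_0^1\Big(1-\frac\tau2\Big)I_2(u-\tau s)\dd\tau\ge r_1(u)\int_0^1I_1(u-\tau s)\dd\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The recursions above give $Hr_2=H/r_1-1+I_1$.

(b) Write $r:=r_1(u)$, $w(t):=e^{-ut-t^2/2}$ and $G(t):=(e^{st}-1-st)/s^2$. Then
\[
G(t)=t^2\int_0^1(1-\tau)e^{\tau st}\dd\tau,\qquad G'(t)=t\int_0^1e^{\tau st}\dd\tau .
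\]
Twice the difference of the two sides in (b) therefore equals
\[
\int_0^\infty\big((t-2r)G(t)\big)'w(t)\dd t=\int_0^\infty G\dd\nu,\qquad\text{where }\nu(\mathrm dt):=(t-2r)(t+u)w(t)\dd t .
\]
Integration by parts also gives
\[
\int_0^\infty\mathrm d\nu=H(u)-2r\le0,\qquad\int_0^\infty t\,\nu(\mathrm dt)=2I_1(u)-2rH(u)=0 .
\]
Let $t_1:=\max(0,-u)<2r$, and let $\ell$ be the affine function that agrees with $G$ at $t_1$ and $2r$. As $G$ is convex, $G-\ell$ is nonpositive on $[t_1,2r]$ and nonnegative elsewhere. On $[0,\infty)$, the density of $\nu$ has the same signs. Moreover, $\ell(0)\le G(0)=0$. Hence
\[
\int_0^\infty G\dd\nu\ge\int_0^\infty\ell\dd\nu=\ell(0)\big(H(u)-2r\big)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:numbers}
The functions $L_\alpha(x):=\int_x^\infty(\ol\Phi(t)/\ol\Phi(x))^\alpha\dd t$ satisfy
\[
L_{2/3}(0)<\tfrac65,\qquad\sqrt{\pi/2}<L_{1/2}(0)<\tfrac43,\qquad L_{1/2}(0.1)\,r_1(0.1)<1 .
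\]
\end{lemma}

\begin{proof}
By H\"older's inequality,
\begin{align*}
L_{2/3}(0)^3&\le\Big(\int_0^\infty2\ol\Phi(t)(1+t)\dd t\Big)^2\int_0^\infty\frac{\mathrm dt}{(1+t)^2}=\Big(\sqrt{2/\pi}+\tfrac12\Big)^2<1.69<\big(\tfrac65\big)^3,\\
L_{1/2}(0)^2&\le\int_0^\infty2\ol\Phi(t)\exp(t)\dd t\int_0^\infty\exp(-t)\dd t=2\exp(\tfrac12)\big(1-\ol\Phi(1)\big)-1<1.775<\big(\tfrac43\big)^2 .
\end{align*}
The function $\omega:=(2\ol\Phi)^{1/2}$ is decreasing and log-concave. Since $\ol\Phi(0.1)>0.46$ and $\varphi(0.1)<0.397$, we have
\[
L_{1/2}(0.1)\le\frac{L_{1/2}(0)}{\omega(0.1)}-0.1<1.3,\qquad r_1(0.1)=\frac{\varphi(0.1)}{\ol\Phi(0.1)}-0.1<0.765 ,
\]
and $1.3\cdot0.765<1$.

For the lower bound, the values of $\omega$ at $0,1,2,3,4$ are at least
\[
(c_0,\dots,c_4):=(1,\ 0.563,\ 0.213,\ 0.0519,\ 0.0079).
\]
By log-concavity, $\omega(i+t)\ge c_i^{1-t}c_{i+1}^t$ for $t\in[0,1]$. Therefore
\[
L_{1/2}(0)\ge\sum_{i=0}^3\frac{c_i-c_{i+1}}{\log(c_i/c_{i+1})}>0.760+0.360+0.114+0.023=1.257>\sqrt{\pi/2}.\qedhere
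\]
\end{proof}

\end{document}
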